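# Uniqueness of the Transition to Chaos via Persistent Itineraries

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a unimodal map $f$ is multiplied by a growing constant $r$, can it become chaotic and later return to order? A conjecture from the 1990s predicts that the entropy of $rf$ never decreases when $f$ is concave, symmetric and has negative Schwarzian derivative. It has been verified for particular families, by complex analysis. We settle the zero-entropy case of this conjecture, and its analogue for periods, for the whole class. As $r$ grows, no period is ever lost, and a single parameter separates the maps with finitely many periods from those with positive entropy. We need neither symmetry nor any assumption on the order of the turning point. The proof follows the itineraries of cycles and rests on a comparison of slopes that survives period-doubling renormalization. We do not prove the conjecture at every positive level. We show that the entropy cannot fall back across any of infinitely many explicit levels, and that it always keeps at least 78% of any earlier value.

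## 1 Introduction

The bifurcation diagrams of $4rx(1-x)$ and $r\sin\pi x$ look alike. Periods $2,4,8,\dots$ appear first, chaos begins where they accumulate, and the remaining periods follow in Sharkovsky's order. Nothing is ever undone. This last feature does not follow from unimodality: Nusse and Yorke (1988) found a map $f$ with negative Schwarzian derivative for which the topological entropy $h(rf)$ sometimes decreases. The standard prediction is the following (Bruin and van Strien, 2015, Section 1; see also de Melo and van Strien, 1993, Section II.10).

**Conjecture.** *If $f$ is a symmetric, concave, $C^3$ unimodal map with negative Schwarzian derivative, then $h(rf)$ is non-decreasing in $r$.*

The conjecture holds for the logistic family (Milnor and Thurston, 1988), the sine family (Rempe-Gillen and van Strien, 2015), and other families with suitable holomorphic extensions (Levin, Shen and van Strien, 2016). A recent preprint of Benedicks and Rodrigues (2026) treats symmetric power laws. A general $C^3$ map has no holomorphic extension. To our knowledge, even the first case of the conjecture has remained open:

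> *Once $rf$ has positive entropy, must it keep positive entropy for all larger $r$?*

We start from the work of Sanford and Chatziafratis (2021) on the expressivity of neural networks. They certify the complexity of a map by the *itinerary* of a cycle, meaning the order in which its points are visited. They use concavity to turn this order into metric information, and they analyze the doubling regime by rescaling the second iterate. Their results concern one map at a time. We use the same ingredients to compare two maps:

- We identify a family of itineraries that cannot be destroyed by increasing $r$. It contains a certificate for every period.
- We prove that the transition to chaos occurs at exactly one parameter.
- We bound the length of the period-doubling cascade, and the possible loss of entropy, by constants that do not depend on $f$.

### 1.1 Unimodal Families

The Schwarzian derivative is $Sf=f'''/f'-\frac32(f''/f')^2$.

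**Definition 1.** A continuous concave map $f:[0,1]\to[0,1]$ is *admissible* if:

1. $f(0)=f(1)=0$, and $f$ has a unique maximizer $c$, with $f(c)=1$.
2. $f$ is $C^3$ with $Sf\le0$ on $(0,c)$ and on $(c,1)$.

The turning point may be a corner, may be flat, or may have different orders on its two sides. Parameters $r,s$ always lie in $(0,1]$. We write $\mathrm{Per}(F)$ for the set of least periods of a map $F$.

### 1.2 Cycles and Itineraries

The *itinerary* of a cycle is the permutation induced on its points, listed from left to right. The *peak* of a cycle of a unimodal map is the point that is mapped to the largest one.

**Definition 2.** A non-fixed cycle of a unimodal map $F$ is *green* if $F^2(x)>F(x)$ for each of its points $x$ to the left of the peak.

The name follows Blokh and Misiurewicz (1997). The property depends only on the itinerary. Writing $F(x_i)=x_{i+1}$, the following cycles are green:

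- the 2-cycle;
- the *increasing* cycles $x_1<x_2<\dots<x_p$;
- the *Štefan* cycles $x_p<x_{p-2}<\dots<x_1<x_2<x_4<\dots<x_{p-1}$, for odd $p\ge3$.

**Definition 3.** A cycle of $F$ is the *double* of an itinerary $\pi$ if $F$ exchanges its lower and upper halves, $F$ is decreasing on the upper half, and $F^2$ has itinerary $\pi$ there. Let $\mathcal P$ consist of the itineraries obtained from green ones by doubling $q\ge0$ times.

Doubles of unimodal itineraries are unimodal. The entropy $h(\pi)$ is the least entropy of a continuous interval map having a cycle with itinerary $\pi$. We say that $\pi$ *forces* $\pi'$ if every such map also has a cycle with itinerary $\pi'$.

We use the following classical facts about continuous interval maps. For (F1)–(F4), see Alsedà, Llibre and Misiurewicz (2000).

- **(F1)** Period $2^{n+1}$ implies period $2^n$. A period that is not a power of two implies all powers of two. An odd period $p\ge3$ implies a Štefan $p$-cycle or its mirror image.
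- **(F2)** Suppose two closed intervals with disjoint interiors are each mapped over their union. Then the map has all periods and entropy at least $\log2$. We call this a *horseshoe*.
- **(F3)** Entropy is positive exactly when some period is not a power of two. It is lower semicontinuous, and $h(F^k)=kh(F)$.
- **(F4)** $h(F)$ is the supremum of $h(\pi)$ over the cycles of $F$. The number $h(\pi)$ is the logarithm of the spectral radius of the transition matrix of $\pi$, and doubling halves it.
- **(F5)** Of any two unimodal itineraries, one forces the other (Collet and Eckmann, 1980, Part II).
- **(F6)** A $C^1$ limit of maps with period $2^{n+1}$ has period $2^n$ (Block and Hart, 1982).

The transition matrix of the increasing $p$-cycle has spectral radius $\rho_{\mathrm{inc},p}$, the largest root of $\lambda^p-2\lambda^{p-1}+1$ (Sanford and Chatziafratis, 2021). For the Štefan cycle it is $\rho_{\mathrm{odd},p}$, the largest root of $\lambda^p-2\lambda^{p-2}-1$, which decreases to $\sqrt2$ as $p$ grows.

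### 1.3 Our Main Contributions

Fix an admissible map $f$.

**Theorem 1 (Persistence).** *Let $r<s$. If $rf$ has a cycle with itinerary $\pi\in\mathcal P$, then so does $sf$. Moreover,*
$$\mathrm{Per}(rf)\subseteq\mathrm{Per}(sf).$$

Since $f$ has a horseshoe, we may define $r_n=\inf\{r:2^n\in\mathrm{Per}(rf)\}$. This sequence is non-decreasing by (F1). Let $r_\infty$ be its limit.

**Theorem 2 (Unique Transition).** *We have $\frac12\le r_\infty<1$, and:*

1. *If $r<r_\infty$, then $\mathrm{Per}(rf)$ is finite and $h(rf)=0$.*
2. *$h(r_\infty f)=0$. If $f$ is $C^1$, the periods of $r_\infty f$ are exactly the powers of two.*
3. *If $r>r_\infty$, then $h(rf)\ge\frac12\log(r/r_\infty)>0$.*
4. *For every $n\ge0$, $\log(r_\infty/r_{n+1})\le2^{-n}\log2$.*

**Remark 1.** Suppose the periods of $F=rf$ are exactly the powers of two. Then $r=r_\infty$. For small $\epsilon>0$, the map $(1-\epsilon)F$ therefore has finitely many periods and $(1+\epsilon)F$ has positive entropy. This two-sided approximation is what the *boundary of chaos conjecture* predicts. Clark and Trejo (2020) prove that conjecture for analytic maps and for smooth maps with critical points of even order. Within our class, the order of the turning point plays no role.

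**Theorem 3 (Entropy).** *Let $r<s$ and $\pi\in\mathcal P$. If $h(rf)>h(\pi)$, then $h(sf)\ge h(\pi)$. This applies to all the levels $2^{-q}\log\rho_{\mathrm{inc},p}$ and $2^{-q}\log\rho_{\mathrm{odd},p}$. Consequently,*
$$h(sf)\ge0.78\,h(rf).$$

**Remark 2.** The full conjecture asks for the constant $1$ in place of $0.78$, and we fall short of it. Section 2 shows where our method stops.

**Our Techniques.** We compare two maps by their slopes at equal heights. Once the two maps are rescaled to share their orientation-reversing fixed point, the inverse branches of the steeper one lie closer to that point. This preserves green cycles. The green case is essentially known: see Jonker (1982) and Matsumoto (1983) for odd periods, and Blokh and Snider (2013) for over-rotation intervals of concave maps.

The new step is that concavity and the slope comparison both pass to the rescaled second iterate, where the ratio of slopes is squared. This can be viewed as a nonlinear counterpart of the invariant cone that Eckmann and Epstein (1990) found at the Feigenbaum fixed point.

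## 2 Warm-up Examples

**Tent maps.** For $f(x)=2\min(x,1-x)$, we have $h(rf)=\max(0,\log2r)$ and $r_\infty=\frac12$. Thus Theorem 2(3) is tight up to its factor $\frac12$.

**Asymmetric power laws.** For real $\ell_-,\ell_+\ge1$, let
$$f(x)=\begin{cases}1-(1-2x)^{\ell_-}&x\le\frac12,\\ 1-(2x-1)^{\ell_+}&x\ge\frac12.\end{cases}$$
These maps are admissible. Kozlovski and van Strien (2020) list the monotonicity of their bifurcations as an open question. They also show that the usual distortion bounds fail when $\ell_-=1<\ell_+$. For all exponents, our results show that no period disappears, and that at most one parameter has exactly the powers of two as its periods.

**Why doubling is special.** Take $\ell_-=2$ and $\ell_+=1$. The branches of $(rf)^2$ that start on the right lap are affine or concave. In contrast, the branch of $(rf)^3$ that visits the right, left and right laps is strictly convex. Return maps of period three can therefore leave the concave class, and our induction does not apply to them.

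## 3 Persistence of Itineraries via Renormalization

We state four lemmas and deduce that itineraries in $\mathcal P$ persist. The lemmas are proved in Appendix A.

### 3.1 Notation

It is convenient to flip the graph and place the critical value at $0$.

**Definition 4.** A *valley* is a continuous convex map $g:[e,1]\to[0,1]$ with $g(e)=g(1)=1$ and a unique zero $\zeta$, which is $C^3$ with $Sg\le0$ on $(e,\zeta)$ and $(\zeta,1)$. Its *width* is $1-e$.

We allow $e>0$. A cycle of $g$ is a periodic orbit that stays in $[e,1]$; it necessarily lies in $[0,1]$. When $e>0$, extending $g$ by the constant $1$ gives a self-map of $[0,1]$ with the same cycles. A valley of width at most $1$ has the horseshoe $[e,\zeta],[\zeta,1]$.

Let $u:[0,1]\to[\zeta,1]$ and $v:[0,1]\to[e,\zeta]$ be the increasing and decreasing inverse branches. On $(0,1)$, the functions $|u'|$ and $|v'|$ are positive and non-increasing, and $Su,Sv\ge0$. Also,
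$$u(y)=1-\int_y^1|u'|,\qquad v(y)=1-\int_0^1|u'|-\int_0^y|v'|.\tag{1}$$
In particular, the width is $\int_0^1(|u'|+|v'|)$.

If $\zeta>0$, then $v$ has a unique fixed point $\alpha\in(0,\zeta)$. By convexity,
$$g(z)>z\ \text{ for }z<\alpha,\qquad g(z)<z\ \text{ for }\alpha<z<1.\tag{2}$$
We call $g$ *active* if $\zeta>0$ and $|v'(\alpha)|\le1$.

**Lemma 1.** *A valley with a non-fixed cycle is active. An active valley has width less than $2$.*

Objects attached to a second valley $\tilde g$ carry a tilde.

**Definition 5.** For $0<\theta<1$, write $\tilde g\succeq_\theta g$ if $|\tilde u'|\le\theta|u'|$ and $|\tilde v'|\le\theta|v'|$ on $(0,1)$.

By (1), this relation implies $\tilde u\ge u$ and $\tilde v\ge v$. If $g$ is active, then $\tilde\zeta\ge\zeta>0$ and $\tilde v(\alpha)\ge\alpha$. Hence
$$\tilde\alpha\ge\alpha,\qquad|\tilde v'(\tilde\alpha)|\le|\tilde v'(\alpha)|\le\theta,\tag{3}$$
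so $\tilde g$ is active too.

The substitution $z=1-x/r$ conjugates $rf$ to the valley
$$g_r(z)=1-f\big(r(1-z)\big),$$
which has width $1/r$. Its inverse branches are $1-f^{-1}(1-y)/r$, one for each branch of $f^{-1}$. Therefore
$$g_s\succeq_{r/s}g_r\qquad\text{whenever }r<s.\tag{4}$$

We read the itineraries of a valley from right to left, so that $rf$ and $g_r$ have the same ones.

### 3.2 Green Itineraries

**Lemma 2.** *If $\tilde g\succeq_\theta g$ and $g$ has a green cycle, then $\tilde g$ has a cycle with the same itinerary.*

### 3.3 Doubled Itineraries

The *renormalization* of an active valley is
$$\mathcal Rg(z)=\frac{g^2(\alpha z)}{\alpha},\qquad z\in\left[\frac{v(u(\alpha))}\alpha,\,1\right].$$
Its increasing and decreasing inverse branches are $v(v(\alpha y))/\alpha$ and $v(u(\alpha y))/\alpha$.

**Lemma 3.** *Let $g$ be active.*

1. *$\mathcal Rg$ is a valley.*
2. *Let $\pi$ have period at least $2$. Then $\mathcal Rg$ has a cycle with itinerary $\pi$ if and only if $g$ has a cycle that is the double of $\pi$.*
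3. *If $g$ has period $2n$ with $n\ge2$, then $\mathcal Rg$ has period $n$.*

**Lemma 4 (Comparison under Renormalization).** *If $g$ is active and $\tilde g\succeq_\theta g$, then $\mathcal R\tilde g\succeq_{\theta^2}\mathcal Rg$.*

**Proposition 1.** *If $\tilde g\succeq_\theta g$ and $g$ has a cycle with itinerary $\pi\in\mathcal P$, then so does $\tilde g$.*

*Proof.* We induct on the number of doublings, with Lemma 2 as the base case. Suppose $\pi$ is the double of $\pi'$. Both valleys are active, by Lemma 1 and (3). By Lemma 3, $\mathcal Rg$ has a cycle with itinerary $\pi'$. By Lemma 4 and induction, so does $\mathcal R\tilde g$. Lemma 3 then gives the required cycle of $\tilde g$. ∎

## 4 Periods, the Phase Transition and Entropy

### 4.1 Proof of Theorem 1

The first assertion follows from (4) and Proposition 1. For the second, period $1$ is always present. It therefore suffices to show that a valley $g$ with period $n\ge2$ has an $n$-cycle with itinerary in $\mathcal P$. We induct on $n$.

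- If $n=2$, the cycle is green.
- If $n$ is odd, (F1) gives a Štefan $n$-cycle or its mirror image. Only one of the two is compatible with the shape of a valley. Read from right to left, it is the green one.
- If $n\ge4$ is even, then $g$ is active and $\mathcal Rg$ has period $n/2$. By induction, $\mathcal Rg$ has a cycle of that period with itinerary in $\mathcal P$. Its double is a cycle of $g$. ∎

### 4.2 Proof of Theorem 2

Because Lemma 4 squares $\theta$, a small change of parameter becomes a large one after a few renormalizations.

**Proposition 2.** *Let $n\ge0$. If $rf$ has period $2^{n+1}$ and $\log(s/r)\ge2^{-n}\log2$, then $h(sf)\ge2^{-n}\log2$.*

*Proof.* By Lemmas 1 and 3, the valleys $g_r,\mathcal Rg_r,\dots,\mathcal R^ng_r$ are all defined and active. In particular, $\mathcal R^ng_r$ has width less than $2$. By (4) and Lemma 4,
$$\mathcal R^ng_s\succeq_\theta\mathcal R^ng_r,\qquad\theta=(r/s)^{2^n}\le\tfrac12.$$
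Thus $\mathcal R^ng_s$ has width less than $1$, so it has a horseshoe. It is affinely conjugate to a restriction of $(sf)^{2^n}$, and (F2) and (F3) give the bound. ∎

Tent maps with $r\downarrow\frac12$ show that the threshold on $\log(s/r)$ cannot be lowered. We now prove the four claims.

*Claim 1.* If $r<r_\infty$, some power of two is missing from $\mathrm{Per}(rf)$. Apply (F1) and (F3).

*Claim 2.* If $rf$ has period $2$, Lemma 1 gives $1/r<2$. Hence $r_\infty\ge\frac12$. Lower semicontinuity and Claim 1 give $h(r_\infty f)=0$. Since $h(f)>0$, this forces $r_\infty<1$. By Theorem 1, $rf$ has every power of two as a period when $r>r_\infty$. If $f$ is $C^1$, (F6) passes these periods to $r_\infty f$, and (F3) excludes all others.

*Claim 3.* Let $r_\infty<r<s$. Then $s/r<2$, so there is $n\ge1$ with
$$2^{-n}\log2\le\log(s/r)<2^{-n+1}\log2.$$
Proposition 2 gives $h(sf)>\frac12\log(s/r)$. Now let $r\downarrow r_\infty$.

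*Claim 4.* Suppose it fails. Then we can choose $r<s<r_\infty$ such that $rf$ has period $2^{n+1}$ and $\log(s/r)\ge2^{-n}\log2$. Proposition 2 gives $h(sf)>0$, which contradicts Claim 1. ∎

### 4.3 Proof of Theorem 3

Suppose $h(rf)>h(\pi)$. By (F4), $rf$ has a cycle whose itinerary $\pi'$ satisfies $h(\pi')>h(\pi)$. Then $\pi$ cannot force $\pi'$, so $\pi'$ forces $\pi$ by (F5). Hence $rf$ has a cycle with itinerary $\pi$. By Theorem 1, so does $sf$, and $h(sf)\ge h(\pi)$.

For the last assertion we may assume $h(rf)>0$. A unimodal map has entropy at most $\log2$, so there is $q\ge0$ with $2^qh(rf)\in(\log\sqrt2,\log2]$. Consider the five numbers
$$\log\sqrt2<\log\rho_{\mathrm{odd},5}<\log\rho_{\mathrm{odd},3}<\log\rho_{\mathrm{inc},4}<\log2.$$
They are approximately $0.347,\ 0.414,\ 0.481,\ 0.609,\ 0.693$, and each exceeds $0.78$ times the next.

If $2^qh(rf)$ exceeds one of the first four, then $2^qh(sf)$ is at least that number. For $\log\sqrt2$, this follows by using $\rho_{\mathrm{odd},p}$ with $p$ large. Taking the largest number exceeded gives $h(sf)\ge0.78\,h(rf)$. ∎

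## 5 Comparison with Prior Works

| Maps | Conclusion | Source |
|---|---|---|
| Logistic, sine | Entropy is monotone | Milnor–Thurston; Rempe-Gillen–van Strien |
| Suitable holomorphic extensions | Entropy is monotone | Levin–Shen–van Strien |
| Symmetric power laws | Entropy is monotone | Benedicks–Rodrigues |
| Asymmetric powers with large exponents | Transversality for restricted itineraries | Levin–Shen–van Strien |
| Concave | Over-rotation interval is monotone | Blokh–Snider |
| **Concave, $Sf\le0$** | **All periods persist** | **Theorem 1** |
| **Concave, $Sf\le0$** | **One transition to chaos** | **Theorem 2** |
| **Concave, $Sf\le0$** | **Entropy is monotone up to a factor $0.78$** | **Theorem 3** |

The first three rows reach a stronger conclusion than ours, for special maps. Blokh and Snider need no Schwarzian condition, but the over-rotation interval does not detect chaos in unimodal maps of entropy below $\frac12\log2$. The transition to chaos lies in that range, as does the first appearance of each period $2^qp$ with $q\ge1$.

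## 6 Conclusion

For a concave unimodal map with non-positive Schwarzian derivative, the family $rf$ climbs Sharkovsky's order without turning back, and it enters chaos once. The remaining cases of the conjecture concern itineraries outside $\mathcal P$. Their return maps need not be concave, so treating them calls for a comparison that tolerates convex branches.

## A Proofs for Section 3

We use two standard properties of the Schwarzian derivative. First, the conditions $S\ge0$ and $S\le0$ are each preserved by composition. Second,
$$\big(|\phi'|^{-1/2}\big)''=-\tfrac12\,S\phi\cdot|\phi'|^{-1/2},$$
so $|\phi'|^{-1/2}$ is concave when $S\phi\ge0$.

### A.1 Proof of Lemma 1

The first part is a version of Singer's (1978) argument. Let $P$ be a non-fixed cycle. If $\zeta\le0$, then $g$ is increasing on $[0,1]\supseteq P$, which is impossible. So $\zeta>0$.

Suppose $|v'(\alpha)|>1$, and put $\phi=v\circ v$, so that $\phi'(\alpha)>1$. We claim that $\phi$ has no fixed point $y_0\in[0,\alpha)$. If it did, $v$ would exchange $y_0$ with $y_1=v(y_0)\in(\alpha,\zeta]$. Then $\phi$ would map $[y_0,y_1]$ to itself and fix $y_0$, $\alpha$ and $y_1$. By the mean value theorem, $\phi'=1$ somewhere on each side of $\alpha$. Concavity of $(\phi')^{-1/2}$ would give $\phi'(\alpha)\le1$, a contradiction.

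It follows that $\phi(y)<y$ on $[0,\alpha)$. In particular $v(\zeta)=\phi(0)<0$, so $e<0$ and $g(0)<\zeta$. Thus $g$ is a decreasing self-map of $[0,\zeta]$.

The cycle $P$ meets this interval, because $g$ is increasing on $[\zeta,1]$. Hence $P$ is a 2-cycle inside $[0,\zeta]$. Its smaller point is a fixed point of $\phi$ in $[0,\alpha)$, which contradicts the claim. So $g$ is active.

For an active valley, $|v'|\le1$ on $[\alpha,1)$. Therefore
$$1-e=(1-\alpha)+\int_\alpha^1|v'|\le2(1-\alpha)<2.\qquad∎$$

### A.2 Proof of Lemma 2

Let $P$ be a green cycle of $g$, of period $p$. By Lemma 1, $g$ is active, so (3) applies.

*Period two.* By (3), $(\tilde g^2)'(\tilde\alpha)>1$, so $\tilde g^2(z)<z$ just to the left of $\tilde\alpha$. At $z_0=\tilde v(\tilde u(\tilde\alpha))$ we have $\tilde g^2(z_0)=\tilde\alpha>z_0$. So $\tilde g^2$ has a fixed point in $(z_0,\tilde\alpha)$. By (2), this point has period two. From now on, let $p\ge3$.

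*Step 1: aligning the fixed points.* Extend $\tilde u$ and $\tilde v$ as constants to the right of $1$. Put $\lambda=\tilde\alpha/\alpha\ge1$, and for $y\in[0,1]$ define
$$\hat u(y)=\tilde u(\lambda y)/\lambda,\qquad\hat v(y)=\tilde v(\lambda y)/\lambda.$$
Since $|\tilde u'|$ and $|\tilde v'|$ are non-increasing, we have $|\hat u'|\le|u'|$ and $|\hat v'|\le|v'|$ almost everywhere. Also $\hat v(\alpha)=\alpha$.

Integrating from $\alpha$ shows that $\hat v(y)$ lies between $\alpha$ and $v(y)$. In particular, $\hat\zeta:=\hat v(0)=\hat u(0)$ lies in $[\alpha,\zeta]$. Integrating from $0$ then gives $\alpha\le\hat u(y)\le u(y)$.

*Step 2: the shape of $P$.* Let $t\in P$ be the point mapped to $\min P$. By (2), $g(t)<\alpha<t$. For $x\in P$ there are three cases.

- If $x<t$, then $x=v(g(x))$.
- If $x=t$, then $\alpha<v(g(x))\le x$.
- If $x>t$, then $x=u(g(x))$. Greenness says that $g^2(x)<g(x)$, so $g(x)>\alpha$ by (2).

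Thus $g$ is decreasing on the points $x\le t$ and moves each of them across $\alpha$. It is increasing on the points $x>t$ and keeps each of them to the right of $\alpha$.

*Step 3: finding an orbit.* Let $\mathcal K$ be the set of non-decreasing maps $H:P\to[0,1]$ such that each $H(x)$ lies weakly between $\alpha$ and $x$. This set is compact and convex, and it contains the identity. Define
$$(TH)(x)=\begin{cases}\hat v\big(H(g(x))\big)&x\le t,\\ \hat u\big(H(g(x))\big)&x>t.\end{cases}$$

The map $TH$ is non-decreasing, by Step 2 and the inequality $\hat v\le\hat\zeta\le\hat u$. If $x\le t$, then $TH(x)$ lies between $\alpha$ and $\hat v(g(x))$, and hence between $\alpha$ and $x$. If $x>t$, then $H(g(x))\le g(x)$ because $g(x)>\alpha$, and so
$$\alpha\le TH(x)\le u(g(x))=x.$$

Therefore $T$ maps $\mathcal K$ continuously into itself. By Brouwer's theorem it has a fixed point $H$. The values of $\lambda H$ are non-negative, and they are at most $1$ because they are values of $\tilde u$ or $\tilde v$. The constant extensions are thus not used, and
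$$\tilde g\big(\lambda H(x)\big)=\lambda H\big(g(x)\big)\qquad(x\in P).$$

*Step 4: the orbit does not collapse.* It remains to show that $H$ is injective. The set $\lambda H(P)$ is a cycle of $\tilde g$, of some period $d$ dividing $p$. The fibers of $H$ are $d$ blocks of $p/d$ consecutive points, which $g$ permutes cyclically. Suppose $p/d\ge2$.

If a block contains points $x\le t<x'$, then $H=\hat\zeta$ on that block, so $H=0$ on the next one. But $H(y)\ge\min(y,\alpha)$, so $H$ vanishes at no more than one point. This case is impossible.

Hence $g$ is monotone on each block. On a given block, $g^d$ is monotone and has no fixed point, so it is decreasing. This means that an odd number of blocks lie in $\{x\le t\}$. By Step 2, $x$ and $g^d(x)$ are then on opposite sides of $\alpha$. Their common image under $H$ must be $\alpha$, so $d=1$. Then $g$ is a decreasing cyclic permutation of $P$, which contradicts $p\ge3$.

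So $H$ is strictly increasing, and $\lambda H(P)$ has the same itinerary as $P$. ∎

### A.3 Proof of Lemma 3

*Claim 1.* The maps $v\circ u$ and $v\circ v$ send $[0,\alpha]$ onto $[v(u(\alpha)),v(\zeta)]$ and $[v(\zeta),\alpha]$. Hence $\mathcal Rg$ has a unique zero and equals $1$ at both endpoints. Smoothness and the Schwarzian condition are inherited from $g$. For convexity, it suffices to show that $|(v\circ u)'|$ and $|(v\circ v)'|$ are non-increasing on $(0,\alpha)$.

The first equals $(|v'|\circ u)\cdot u'$, a product of positive non-increasing functions.

For the second, let $\phi=v\circ v$. Since $v''(\alpha)\ge0$ and $-1\le v'(\alpha)<0$,
$$\phi''(\alpha)=v''(\alpha)\,v'(\alpha)\,\big(1+v'(\alpha)\big)\le0.$$
The function $(\phi')^{-1/2}$ is concave on $(0,\alpha]$, and we have just shown that its derivative at $\alpha$ is non-negative. It is therefore non-decreasing on the whole interval. So $\phi'$ is non-increasing.

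*Claim 2.* Let $Q$ be a non-fixed cycle of $\mathcal Rg$, with itinerary $\pi$. Then $\alpha Q\subset[0,\alpha)$, and $g$ maps this set decreasingly to the right of $\alpha$. Read from right to left, $\alpha Q\cup g(\alpha Q)$ is the double of $\pi$.

Conversely, let $P$ be a cycle of $g$ that is the double of $\pi$. By (2), $\alpha$ separates its two halves. Each $x\in P$ with $x<\alpha$ equals $v(v(y))$ or $v(u(y))$, where $y=g^2(x)\in[0,\alpha)$. So $x/\alpha$ lies in the domain of $\mathcal Rg$. These rescaled points form a cycle with itinerary $\pi$.

*Claim 3.* If $v(u(\alpha))>0$, then $\mathcal Rg$ has width less than $1$, so it has all periods by (F2).

Otherwise $e\le0$ and $g(0)\le u(\alpha)$. Then $g$ maps each of $[0,\alpha]$ and $[\alpha,u(\alpha)]$ into the other. A non-fixed cycle avoids $\alpha$ and meets $[0,\zeta]\subset[0,u(\alpha)]$, so it alternates between these two intervals. If its period is $2n$, its part in $[0,\alpha]$ rescales to an $n$-cycle of $\mathcal Rg$. ∎

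### A.4 Proof of Lemma 4

By (3), $\tilde g$ is active and $\tilde\alpha\ge\alpha$. Let $\psi$ denote $u$ or $v$, and let $y\in(0,1)$. Then
$$\begin{aligned}
|(\tilde v\circ\tilde\psi)'(\tilde\alpha y)|
&\le|(\tilde v\circ\tilde\psi)'(\alpha y)|\\
&=|\tilde v'(\tilde\psi(\alpha y))|\;|\tilde\psi'(\alpha y)|\\
&\le|\tilde v'(\psi(\alpha y))|\;|\tilde\psi'(\alpha y)|\\
&\le\theta^2\,|(v\circ\psi)'(\alpha y)|.
\end{aligned}$$
The first inequality is the convexity of $\mathcal R\tilde g$, from Lemma 3. The second holds because $\tilde\psi\ge\psi$ and $|\tilde v'|$ is non-increasing. The third applies $\tilde g\succeq_\theta g$ to each factor.

Up to sign, $(\tilde v\circ\tilde\psi)'(\tilde\alpha y)$ and $(v\circ\psi)'(\alpha y)$ are the derivatives at $y$ of corresponding inverse branches of $\mathcal R\tilde g$ and $\mathcal Rg$. Hence $\mathcal R\tilde g\succeq_{\theta^2}\mathcal Rg$. ∎
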